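\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Winner Determination with Independent Bids:\\
One Solved Auction Gives a Polylogarithmic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Winner determination in a combinatorial auction of $k$ units is hard to
approximate within $k^{1/2-\epsilon}$, even when the bids are independent.
We show that this difficulty need be faced only once. Let $N$ bidders draw
one bid each, independently, from arbitrary unknown distributions, and let an
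optimal allocation of one independent past auction with the same
distributions be given. A deterministic greedy pass then obtains, in
expectation, an $\Omega(\log\log N/\log^{2}N)$ fraction of the expected
optimum of the new auction. For unit prices the fraction is
$(1-o(1))\ln\ln N/\ln N$. This holds for every downward-closed constraint and
takes $N$ feasibility tests. Among algorithms that see the constraint only
through such tests, the first bound is optimal up to a constant and the second
has the optimal constant, even if $\exp(N^{o(1)})$ tests and solved auctions
are allowed. A polylogarithmic bound also holds for bidders with polynomially
many exclusive bids. Static ordering criteria, in contrast, can all lose a
polynomial factor.
\end{abstract}

\noindent\textbf{Keywords:} Combinatorial Auctions, Greedy Algorithms,
Warm Starts

\section{Repeated multi-unit combinatorial auctions}
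\label{sec:model}

A multi-unit combinatorial auction (MUCA) offers $k_j$ identical units of
commodity $j$, for $j=1,\ldots,n$, and $k=\sum_j k_j$ units in all. A bid
$a=\langle q_1,\ldots,q_n,p\rangle$ offers the price $p=p(a)$ for a nonempty
bundle of $q_j\le k_j$ units of each commodity. A set of bids is
\emph{feasible} if the supply covers all of them together, and its
\emph{value} is the sum of its prices. The seller wants a feasible set of
largest value.

Gonen and Lehmann~\cite{GL} asked which bids a branch-and-bound search should
try first. Extending~\cite{LOS}, they proved that greedy allocation by the
criterion $p/\sqrt{\sum_j q_j}$ is a $\sqrt{k}$-approximation, and that in the
worst case no greedy algorithm does better. Thus a static criterion, which
ignores the partial solution, is optimal. They mentioned the alternative of
comparing expected values under a distribution of inputs, and did not pursue
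it. That alternative is natural for a seller who holds the same kind of
auction many times:
\begin{itemize}
\item the bids change, but come from a stable population, and
\item a new auction must be cleared quickly, while much time can be spent on
an old one.
\end{itemize}
We ask how much the solution of an old auction is worth.

There are $N$ bidders. Bidder $i$ draws a bid from a distribution $D_i$,
independently of the others. The bundle and the price may both be random, and
may be correlated. A bidder may abstain; an abstention has price $0$ and is
never selected. The $D_i$ are discrete, have finite expected prices, and are
otherwise arbitrary. The \emph{past auction} $Y=(Y_1,\ldots,Y_N)$ and the
\emph{new auction} $Z=(Z_1,\ldots,Z_N)$ are independent draws. For a set $G$ of
bidders we write $Y_G=\{Y_i:i\in G\}$, and similarly $Z_G$.

A \emph{solver} is any rule that maps $Y$ to a set $S$ of bidders such that
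$Y_S$ is feasible. (For a randomized solver, condition on its coins.) Let
$p(S)$ be the value of $Y_S$. An algorithm receives $Y$, $S$ and $Z$, and
returns a feasible set of new bids, of value $\ALG$. Its \emph{loss} is
\[
\E\,p(S)\;/\;\E\,\ALG .
\]
If the solver is exact, $\E\,p(S)$ equals the expected optimum $\E\,\OPT$ of the
new auction, and the loss is an approximation ratio.

We shall use very little about MUCAs. A \emph{downward-closed constraint} is
any family of feasible sets of bids, each bid marked with its bidder, that is
closed under subsets and contains all singletons. Set packing, packing integer
programs and independent sets in graphs are examples. Let $r\le N$ be the
largest possible number of winners; in a MUCA, $r\le k$ as well. We say that
prices are \emph{unit} if they all lie in $\{0,1\}$. Throughout,
\[
\rho=\frac{\ln N}{\ln\ln N},
\]
and $o(1)$ refers to $N\to\infty$. Our results are the following.
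\begin{itemize}
\item One greedy pass has loss at most $(2+o(1))(1+\ln r)\rho$, and at most
$(1+o(1))\rho$ for unit prices, for every downward-closed constraint and every
solver (Theorem~\ref{th:upper}). This is the main result.
\item No algorithm restricted to $\exp(N^{o(1)})$ feasibility tests and solved
auctions improves the order, in $N$, of the first bound or the constant of
the second (Theorem~\ref{th:lower}).
\item There are MUCAs with identically distributed unit-price bids on which
every static criterion has approximation ratio $\Omega(\sqrt{N/\ln N})$
(Theorem~\ref{th:static}).
\item If each bidder submits up to $B$ exclusive bids, arbitrarily correlated
with each other, a randomized pass has loss $O((1+\ln r)\ln^2(NB))$
(Theorem~\ref{th:xor}).
\end{itemize}
So, when $N$ is polynomial in $k$, a single optimal solution of a past auction
brings the ratio attainable in polynomial time from about $\sqrt{k}$ down to
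$O(\log^2k/\log\log k)$. We know of no earlier polynomial-time $k^{o(1)}$
guarantee for arbitrary independent bids, with any amount of preprocessing.

\section{Using past auctions}
\label{sec:past}

Past instances have been put to use in several ways. Self-improving
algorithms~\cite{ACCLMS} train on a product distribution to speed up tasks such
as sorting. In~\cite{GR}, samples are used to select the best heuristic from a
given family, such as a family of greedy criteria; the guarantee is relative to
that family. Warm starts and predicted solutions~\cite{SB,AEPV} help when the
new optimum is close to a predicted one. In our model the two auctions may have
no bid in common, and nothing is assumed about the distance between their
optima.

The closest work concerns online selection, where the obstacle is ignorance of
the future and computation is free. For downward-closed constraints, a lower
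bound of order $\rho$ on the competitive ratio appears in~\cite{BIK}.
Rubinstein~\cite{Rub} obtained ratios $O(\log N)$ for unit prices and
$O(\log N\log r)$ in general. Rubinstein and Singla~\cite{RS} proved an
$\Omega(\rho^2)$ lower bound for adversarial order and an $O(\log N)$ upper
bound for random order, and Zhang~\cite{Zhang} gives tight bounds for these
problems. For subadditive valuations, which exclude the complementarities
allowed here, one sample and an offline algorithm give a constant
factor~\cite{CD}. We claim no new competitive ratio. Our concern is
computation.

Our pass takes its outline from the secretary algorithm of~\cite{Rub}. That
algorithm replaces sample elements by real ones, one at a time, and its
analysis combines a martingale in reverse time with a union bound over the
accepted set. We use all three ideas. But it solves the optimization problem
exactly at every step, on an instance that contains new bids, so it cannot
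serve as an approximation algorithm. The repeated optimization matters to its
proof: it makes the quantity tracked at each step a function of the samples not
yet replaced. A fixed allocation depends on the whole past auction and has no
such property. The new ingredient is Lemma~\ref{le:count}, which sums over all
past allocations at once. With it, no optimization is needed after the first,
and the first need not be exact.

\section{Choosing the next bid}
\label{sec:alg}

The idea is to treat the past winners as reservations. Each keeps its units
until the turn of its bidder comes, and then releases them. A new bid is
accepted if it fits in the units that are neither sold nor reserved.

For a set $G$ of bidders, let $G_{<i}$ and $G_{>i}$ be its parts before and
after $i$. Let $\pi>0$, and let $F$ be a set of bidders such that $Y_F$ is
feasible and all its prices are at least $\pi$. The \emph{replacement pass} with
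threshold $\pi$ and reservations $F$ starts with $T=\emptyset$. For
$i=1,\ldots,N$, it adds $i$ to $T$ if and only if
\begin{equation}
\label{eq:test}
p(Z_i)\ge\pi
\qquad\text{and}\qquad
Z_{T_{<i}}\cup\{Z_i\}\cup Y_{F_{>i}}\ \text{ is feasible.}
\end{equation}
By induction and closure under subsets,
\begin{equation}
\label{eq:inv}
Z_{T_{<i}}\cup Y_{F_{>i-1}}\ \text{ is feasible for } i=1,\ldots,N+1 .
\end{equation}
In particular $Z_T$ is feasible.

The algorithm \textsc{Replace} has three steps.
\begin{enumerate}
\item Let $S_\pi=\{i\in S:p(Y_i)\ge\pi\}$. Choose the integer power of two
$\pi$ that maximizes $\pi|S_\pi|$, and call the maximum $R$. If $S$ is empty,
take $\pi=1$.
\item Run the replacement pass with threshold $\pi$ and reservations $S_\pi$.
\item Return $Z_T$ or the single highest new bid, whichever is worth more.
\end{enumerate}
The algorithm is deterministic. It uses neither the distributions nor the past
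losing bids. In a MUCA the pass maintains $n$ counters and takes $O(nN)$
arithmetic operations.

The pass is a greedy algorithm with a dynamic criterion that considers each bid
separately. Given a partial solution $T$, give $Z_i$ the score $N+1-i$ if $i$
comes after all of $T$ and satisfies~(\ref{eq:test}), and the score $0$
otherwise. A depth-first search that tries the highest score first obtains
$Z_T$, or a superset of it, on its first descent.

\section{Theoretical considerations: the worth of a solved auction}
\label{sec:theory}

We begin with what cannot be done, and then show that \textsc{Replace} meets
the limit. The proof of the upper bound does not depend on the lower bounds.
We use the Chernoff bounds in this form: a sum of independent
$\{0,1\}$ variables with mean $\mu$ exceeds $2\mu$ with probability at most
$e^{-\mu/3}$, and is below $\mu/2$ with probability at most $e^{-\mu/8}$.

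\subsection{Lower bounds}

Independence without a solved auction is of no help. This follows from the
usual reduction~\cite{San,LOS,GL}.

\begin{proposition}
\label{pr:hard}
Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized
polynomial-time algorithm that is given only $Z$ and the distributions
guarantees $\E\,\ALG\ge\E\,\OPT/k^{1/2-\epsilon}$, even for identically
distributed bids with unit prices.
\end{proposition}

\begin{proof}
We may assume $\epsilon<1/2$. Given a graph with $N$ vertices and independence
number $\alpha$, offer one item for each vertex and each edge, so that
$k\le N^2$. Each bidder picks a uniform vertex and offers $1$ for it and its
edges. Then $\E\,\OPT\ge(1-1/e)\alpha$, and every allocation is an independent
set. Running the algorithm on polynomially many sampled auctions finds, with
high probability, an independent set of size
$\Omega(\alpha/N^{1-2\epsilon})$. But approximating $\alpha$ within
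$N^{1-\epsilon}$ is NP-hard~\cite{Has,Zuc}.
\end{proof}

An \emph{$m$-limited} algorithm knows the distributions, and receives the new
auction and $m$ independent past auctions with their solutions. Beyond that, it
learns about the constraint only by asking, at most $m$ times, whether a set of
bids of its choice is feasible. It may be randomized, and its running time is
unrestricted.

\begin{theorem}
\label{th:lower}
There is a constant $c>0$ such that, for every $0<\epsilon<1$, each of the
following holds for infinitely many $N$. For every
$\lfloor\exp(N^{\epsilon/6})\rfloor$-limited algorithm there are a
downward-closed constraint, distributions and an exact solver for which
\begin{enumerate}
\item[(a)] prices are unit and the loss is at least $(1-\epsilon)\rho$;
\item[(b)] the loss is at least $c\,\rho\ln N$.
\end{enumerate}
\end{theorem}

The construction uses a tree of random codes with geometrically decreasing
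prices, as does the online lower bound of~\cite{RS}. Here the algorithm sees all
the bids, so it is the tree that must be hidden. We hide it by declaring
feasible the sets that are too small to say much about it.

\begin{proof}
Let $b$ be a large integer and $s=2^{\lceil\epsilon b\rceil}$. For (a) take $L=1$
and $d=b$. For (b) take $L=b$ and $d=b^2$. Put
$b_w=\lceil b2^{-w}\rceil$ for $w\ge0$.

\emph{The bids.} There are levels $l=1,\ldots,L$, and level $l$ has
$r_l=2^{l-1}s$ \emph{slots}. A bid of level $l$ is a tuple $(x;a_1,\ldots,a_l)$,
where $x$ is a slot of level $l$ and $a_j\in\{0,1\}^{b_{l-j}}$. Its price is
$2^{1-l}$. Each bid has its own bidder, who submits it with probability $1/d$
and abstains otherwise. Since $\sum_{w<L}b_w\le3b$, we have
$2^b\le N\le2^{5b}$. In case (a), $N=s2^b$. For large $b$, the number
$m=\lfloor\exp(N^{\epsilon/6})\rfloor$ is at most $e^{s/(20d)}$.

\emph{The constraint.} Take a tree of depth $L$ in which each node of depth
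$j-1$ has $(4d)^{r_j}$ ordered children. A node $u$ of depth $j\ge1$ holds, for
each slot $x$ of each level $l\ge j$, a string
$c_u(x)\in\{0,1\}^{b_{l-j}}$. All strings are uniform and independent. The bid
$(x;a_1,\ldots,a_l)$ \emph{matches} $u$ if $l<j$ or $a_j=c_u(x)$. A set
\emph{follows} a node if each of its bids matches every non-root node on the
path to it, the node itself included. For a set $X$, with $X_l$ its bids of
level $l$, let
\[
W_j(X)=\sum_{l\ge j}b_{l-j}\,|X_l| ,
\qquad
\Delta_j=r_j\log_2(8d)
\qquad(1\le j\le L),
\]
and let $W_{L+1}=\Delta_{L+1}=0$. A node $u$ of depth $j\ge0$ is a
\emph{witness} for $X$ if the bids of $X$ have distinct slots, $X$ follows $u$,
and $W_{j+1}(X)\le\Delta_{j+1}$. Let $\cF$ be the family of sets that have a
witness. It is closed under subsets. The root is a witness for every singleton,
since $b\le\Delta_1$.

For $u$ of depth $j\ge1$, let $C(u)$ be the set of bids of level $j$ that follow
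$u$. It has one bid in each slot of that level, and value $s$. The union of the
sets $C(u)$ along a path from the root to a leaf is feasible. Its value $Ls$ is
the largest possible, since it fills every slot.

\emph{The solver.} The solver starts at the root and moves repeatedly to the
first child $u$ that \emph{succeeds}, meaning that all bids of $C(u)$ were
submitted. If it reaches a leaf, it returns the union along its path. Otherwise
it returns any optimal allocation. It is exact.

A \emph{fiber} is a set of $2^b$ bids that differ only in their last string.
Call an auction \emph{regular} if, in every fiber, the fraction of submitted
bids is between $1/(2d)$ and $2/d$. As $2^b\ge s$, an auction is irregular with
probability at most $2Ne^{-s/(8d)}$. Fix a regular auction and the strings on
the path to a node of depth $j-1$. For each child $u$, the set $C(u)$ takes a
uniform bid from each of $r_j$ fixed fibers. So the children succeed
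independently, each with probability at least $(2d)^{-r_j}$ and at most
$(2/d)^{r_j}\le2^{-s}$. The probability that none succeeds is at most
$\exp(-2^{r_j})\le e^{-s}$. Hence, except with probability
\[
\eta_1=m\bigl(2Ne^{-s/(8d)}+Le^{-s}\bigr),
\]
all $m$ past auctions are regular and the solver reaches a leaf in each. The
same estimate gives $\E\,\OPT\ge(1-\eta_1)Ls$, on average over the strings.

\emph{The tests reveal nothing.} Condition on $m$ regular past auctions, on the
$m$ complete paths found in them, and on all strings of the set $K$ of nodes on
these paths. Let $u\notin K$ be a child, of depth $j$, of a node of $K$. All that
the conditioning says about the strings of $u$ is that $u$ fails in certain past
auctions, namely those whose path goes through a later sibling of $u$. Given the
strings of $K$, this event depends only on the strings of $u$, and its
probability is at least $1-m2^{-s}\ge1/2$. So, for a fixed set $X$ with distinct
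slots, the conditional probability that all its bids match $u$ is at most
$2\cdot2^{-W_j(X)}$.

Let $\cF_K\subseteq\cF$ be the family of sets with a witness in $K$; it is
determined by the conditioning. Suppose $X\in\cF\setminus\cF_K$. Let $u$, of
depth $j$, be the first node outside $K$ on the path to a witness of $X$. Then
$X$ follows both $u$ and its parent. The parent is not a witness, so
$W_j(X)>\Delta_j$. As $K$ has at most $m$ nodes of each depth, every fixed $X$
satisfies
\[
\Pr[X\in\cF\setminus\cF_K]
\le\sum_{j=1}^{L}m\,(4d)^{r_j}\cdot2\cdot2^{-\Delta_j}
\le2mL2^{-s}.
\]
Fix also the new auction and the coins of the algorithm, which are independent
of the strings. Run the algorithm, answering its tests according to $\cF_K$.
This determines at most $m$ tested sets and one output. Except with probability
$\eta_2=2m(m+1)L2^{-s}$, none of them lies in $\cF\setminus\cF_K$. In that case
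the true run is the same as this one, and its output lies in $\cF_K$.

\emph{The sets of $\cF_K$ are poor.} The new auction is independent of $K$ and
its strings. Except with probability $\eta_3=mLe^{-s/(3d)}$, it contains at most
a fraction $2/d$ of $C(u)$ for every non-root $u\in K$. Let $X$ be a set of new
bids with a witness of depth $j$ in $K$. Its bids of levels $l\le j$ lie in the
sets $C(u)$ along the path to the witness, and are worth at most $2Ls/d$
together. A bid of level $l>j$ has price $2^{1-l}\le2^{-j}b_{l-j-1}/b$. These
bids are therefore worth at most
\[
2^{-j}\,W_{j+1}(X)/b\;\le\;s\log_2(8d)/b .
\]

Since $m\le e^{s/(20d)}$, the sum $\eta=\eta_1+\eta_2+\eta_3$ is at most $b^{-3}$
for large $b$. On average over the strings,
\[
\E\,\ALG\le\frac{1}{1-\eta}
\left(\frac2d+\frac{\log_2(8d)}{Lb}+\eta\right)\E\,\OPT ,
\]
and so some choice of the strings satisfies the same inequality. In case (a)
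the loss is at least $(1-o(1))\,b/\log_2b$, while
$\rho=(1+\epsilon+o(1))\,b/\log_2b$. In case (b) it is at least
$(1-o(1))\,b^2/(2\log_2b)$, while $b\le\log_2N\le5b$.
\end{proof}

Every downward-closed constraint on finitely many bids is a MUCA: for each
minimal infeasible set $X$, offer $|X|-1$ units of a commodity of which each bid
of $X$ requests one. But this may take exponentially many commodities.
Theorem~\ref{th:lower} is a bound on feasibility tests, and not a hardness
result for MUCAs that are written out explicitly.

\subsection{The upper bound}

\begin{theorem}
\label{th:upper}
For every downward-closed constraint, all distributions $D_1,\ldots,D_N$ and
every solver, \textsc{Replace} satisfies
\[
\E\,p(S)\le(2+o(1))\,(1+\ln r)\,\rho\;\E\,\ALG .
\]
For unit prices it satisfies $\E\,p(S)\le(1+o(1))\,\rho\;\E\,\ALG$. The $o(1)$
terms depend only on $N$.
\end{theorem}

The reason is as follows. If the pass accepts few bids, then the bids that would
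have been accepted at step $i$ form, for most $i$, a set of small probability.
But every reserved bid belongs to that set at its own step. The past auction
must then contain a long chain of unlikely bids, and the first lemma says that
such chains are rare.

\begin{lemma}
\label{le:count}
Let $Y_1,\ldots,Y_N$ be independent, with distributions $D_1,\ldots,D_N$. For
each $i$ and each $G\subseteq\{i+1,\ldots,N\}$, let $A_i(G)$ be a set determined
by $G$ and $Y_{i+1},\ldots,Y_N$. Call $G\subseteq\{1,\ldots,N\}$ a \emph{chain}
if $Y_i\in A_i(G_{>i})$ for all $i\in G$, and put
$\Lambda(G)=\sum_{i=1}^N D_i(A_i(G_{>i}))$. Then, for every $\theta>0$,
\[
\E\sum_{\text{chains }G}\theta^{|G|}\,e^{-\theta\Lambda(G)}\le1 .
\]
\end{lemma}

\begin{proof}
For $G\subseteq\{i,\ldots,N\}$ let
\[
w_i(G)=\theta^{|G|}\exp\Bigl(-\theta\sum_{l\ge i}D_l(A_l(G_{>l}))\Bigr),
\]
and let $M_i$ be the sum of $w_i(G)$ over the chains
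$G\subseteq\{i,\ldots,N\}$. Then $M_{N+1}=1$, and $M_1$ is the sum to be bounded.
The chains in $\{i,\ldots,N\}$ are the chains $G\subseteq\{i+1,\ldots,N\}$,
together with $G\cup\{i\}$ for those of them with $Y_i\in A_i(G)$. Therefore
\[
M_i=\sum_{\text{chains }G\subseteq\{i+1,\ldots,N\}}
w_{i+1}(G)\,\bigl(1+\theta\,\one[Y_i\in A_i(G)]\bigr)\,e^{-\theta D_i(A_i(G))}.
\]
Given $Y_{i+1},\ldots,Y_N$, only the indicators are random, and their means are
$D_i(A_i(G))$. Since $(1+x)e^{-x}\le1$, we get $\E\,M_i\le\E\,M_{i+1}$.
\end{proof}

\begin{lemma}
\label{le:pass}
Fix $\pi>0$ and $\theta>1$. There is a positive function $\psi_\pi(Y)$, with
$\E\,\psi_\pi(Y)\le e$, such that the following holds. For every past auction $Y$
and every $F$ such that $Y_F$ is feasible and has all prices at least $\pi$, the
pass with threshold $\pi$ and reservations $F$ satisfies
\begin{equation}
\label{eq:pass}
|F|\ln\theta\;\le\;(\theta+\ln N)\,\E\bigl[\,|T|\bigm|Y\bigr]+\ln\psi_\pi(Y).
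\end{equation}
\end{lemma}

\begin{proof}
For any set $U$ of bidders and any $G\subseteq\{i+1,\ldots,N\}$, let $A^U_i(G)$
be the set of bids $a$ of bidder $i$ such that
\[
p(a)\ge\pi\qquad\text{and}\qquad Z_{U_{<i}}\cup\{a\}\cup Y_G\ \text{ is feasible,}
\]
abstentions being ignored. For fixed $Z$ and $U$, these sets satisfy the
hypothesis of Lemma~\ref{le:count}. Let $\Lambda^U$ and $M^U$ be the
corresponding function $\Lambda$ and sum over chains, so that
$\E[M^U\mid Z]\le1$. Put
\[
\Psi=\sum_U N^{-|U|}M^U,\qquad \psi_\pi(Y)=\E[\Psi\mid Y].
\]
Neither depends on $F$, and $\E\,\psi_\pi=\E\,\Psi\le(1+1/N)^N\le e$.

Now fix $Y$ and $F$, run the pass, and let $T$ be its result. If $i\in F$, then
(\ref{eq:inv}) says that $Z_{T_{<i}}\cup\{Y_i\}\cup Y_{F_{>i}}$ is feasible, so
$Y_i\in A^T_i(F_{>i})$. Thus $F$ is a chain for $U=T$. Keeping only this term of
$\Psi$ and taking logarithms,
\begin{equation}
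\label{eq:point}
|F|\ln\theta\;\le\;\theta\,\Lambda^T(F)+|T|\ln N+\ln\Psi .
\end{equation}
On the other hand, (\ref{eq:test}) says that $i\in T$ if and only if
$Z_i\in A^T_i(F_{>i})$. With $Y$ and $F$ fixed, this set depends only on
$Z_1,\ldots,Z_{i-1}$. Hence
$\Pr[i\in T\mid Y]=\E[D_i(A^T_i(F_{>i}))\mid Y]$, and summing over $i$,
\begin{equation}
\label{eq:forward}
\E[\Lambda^T(F)\mid Y]=\E\bigl[\,|T|\bigm|Y\bigr].
\end{equation}
Take the expectation of (\ref{eq:point}) over $Z$, and apply Jensen's inequality
to $\ln\Psi$.
\end{proof}

It remains to deal with the threshold, which depends on $Y$. We separate very
large and very small prices in the standard way, as in~\cite{Rub}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $p_j$ be the $j$-th highest price in $Y_S$. Rounding $p_j$ down to a power of
two shows that $R\ge jp_j/2$. Therefore
\begin{equation}
\label{eq:harm}
p(S)\le2R\sum_{j\le r}1/j\le2(1+\ln r)\,R .
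\end{equation}
For unit prices, $p(S)=R$. So it is enough to show that
$\E\,R\le(1+o(1))\rho\,\E\,\ALG$.

Let $v=\E\max_ip(Z_i)$, which we may assume positive, and let
$t=\E[\pi|T|]$. Both are at most $\E\,\ALG$. Let $\cE$ be the event
$v/N\le\pi\le2v$. It is determined by $Y$.

If $\pi<v/N$, then $R\le v$. If $\pi>2v$, then $R$ is at most
$\sum_ip(Y_i)\one[p(Y_i)>2v]$. By Markov's inequality, all prices are at most
$2v$ with probability at least $1/2$. Counting only the auctions in which
exactly one price exceeds $2v$, and using independence,
\[
v\;\ge\;\tfrac12\sum_i\E\bigl[p(Y_i)\one[p(Y_i)>2v]\bigr].
\]
We conclude that
\begin{equation}
\label{eq:tail}
\E\,R\le\E[R\one_{\cE}]+3v .
\end{equation}

The interval $[v/N,2v]$ contains at most $J=\log_2N+2$ powers of two. Let
$\psi(Y)$ be the sum of the functions of Lemma~\ref{le:pass} for these
thresholds, so that $\E\,\psi\le eJ$. On $\cE$, apply (\ref{eq:pass}) with
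$F=S_\pi$ and multiply by $\pi\le2v$:
\[
R\,\one_{\cE}\ln\theta\;\le\;(\theta+\ln N)\,\E\bigl[\pi|T|\bigm|Y\bigr]
+2v\ln(1+\psi(Y)).
\]
Take expectations, and use Jensen's inequality and (\ref{eq:tail}):
\begin{equation}
\label{eq:final}
\E\,R\;\le\;\frac{\theta+\ln N}{\ln\theta}\;t
+\Bigl(3+\frac{2\ln(1+eJ)}{\ln\theta}\Bigr)v .
\end{equation}
Choose $\theta=\rho$. Then $\ln\theta=(1-o(1))\ln\ln N$, the coefficient of $t$
is $(1+o(1))\rho$, and that of $v$ is $5+o(1)$.
\end{proof}

Since $r\le N$, Theorems~\ref{th:lower} and~\ref{th:upper} match.

\begin{corollary}
\label{co:opt}
Consider algorithms that use $\exp(N^{o(1)})$ solved auctions and see the
constraint only through $\exp(N^{o(1)})$ feasibility tests. The best loss they
can guarantee over all downward-closed constraints, as a function of $N$, is of
order $\ln^2N/\ln\ln N$. For unit prices it is $\ln N/\ln\ln N$, with leading
constant $1$. \textsc{Replace} attains both with one solved auction and $N$
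tests.
\end{corollary}

\subsection{Static criteria}

A \emph{static criterion} is a total order on the pairs (bidder, bid), fixed
before the new auction is seen. It may depend on the supply, the distributions,
any number of solved auctions and random coins. Its greedy algorithm scans the
new bids in this order and accepts each one that fits. In the worst case such a
criterion is optimal~\cite{GL}. In expectation it can be exponentially worse
than a dynamic one.

\begin{theorem}
\label{th:static}
For every large $n$ there is a MUCA with $n$ commodities, $k\le2n^2$ units and
$N=n$ independent, identically distributed unit-price bids, in which
$\E\,\OPT\ge(1-1/e)n$ but every static criterion obtains expected value
$O(\sqrt{n\ln n})$.
\end{theorem}

\begin{proof}
Let $t=\lceil3\sqrt{n\ln n}\,\rceil$ and $h=n+1-2t$. Offer $h+n-1$ units of each
commodity. A bid of \emph{type} $j$ requests $h$ units of commodity $j$ and one
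unit of every other commodity. Each bidder picks a uniform type.

Bids of distinct types are always feasible together, which gives the bound on
$\E\,\OPT$. If a feasible set $X$ has two bids of one type, then
$2h+|X|-2\le h+n-1$, that is, $|X|\le2t$. Conversely, a set of at most $2t$ bids
whose types are distinct except for one pair is feasible. So if a type is
repeated among the first $2t$ bids scanned, the greedy algorithm accepts the
first repetition, and ends with at most $2t$ bids.

Fix the order. Let $P$ consist of its first $tn$ pairs (bidder, type), and let
$n_j\le n$ of them have type $j$. The number $X_j$ of pairs of type $j$ in $P$
that are submitted is binomial with parameters $n_j$ and $1/n$. Hence
$\Pr[X_j\ge2]\ge\binom{n_j}{2}/(en^2)$. The occupancy numbers of independently
thrown balls are negatively associated~\cite{DR}, which implies
$\Pr[X_j\le1\text{ for all }j]\le\prod_j\Pr[X_j\le1]$. By convexity,
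$\sum_j\binom{n_j}2\ge n\binom t2$, and so
\[
\Pr[X_j\le1\text{ for all }j]\le\exp\Bigl(-\frac{t(t-1)}{2en}\Bigr)\le\frac1n .
\]
Also, $\sum_jX_j$ is a sum of independent indicators, one for each bidder, with
mean $t$. It exceeds $2t$ with probability at most $e^{-t/3}\le1/n$. Outside
these two events, a type is repeated among the first $2t$ bids. The expected
value is at most $2t+2$.
\end{proof}

\section{Exclusive bids}
\label{sec:xor}

Bidders often submit several alternatives, and these are not independent of one
another. Let $Y_i$ and $Z_i$ now be lists of at most $B$ bids, drawn from an
arbitrary distribution $D_i$ on lists. Different bidders are still independent.
At most one bid of each list may win. The solver returns a set $S$ of bidders
and a winning bid $y_i\in Y_i$ for each $i\in S$.

The proof of Lemma~\ref{le:pass} does not carry over, because each link of a
chain may now be chosen in $B$ ways. The remedy is to keep fewer reservations.
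Let $N\ge3$, $\ell=\ln(NB)$ and $\lambda=1/(8\ell)$. Define $\pi$, $S_\pi$ and $R$
from the winning bids as before. Put each $i\in S_\pi$ in $F$ independently with
probability $\lambda$, and reserve $y_i$ for $i\in F$. Call a bid of bidder $i$
\emph{acceptable} if its price is at least $\pi$ and it is feasible together
with the bids accepted before $i$ and the bids reserved after $i$. At step $i$,
accept the highest acceptable bid of $Z_i$, if there is one. Return the accepted
set $T$, which is now a set of bids, or the single highest new bid, whichever is
worth more.

\begin{theorem}
\label{th:xor}
For independent bidders with at most $B$ exclusive bids each, every
downward-closed constraint and every solver, this algorithm has loss
$O\bigl((1+\ln r)\ln^2(NB)\bigr)$. It makes at most $NB$ feasibility tests.
\end{theorem}

\begin{proof}
Let $v$ be the expected highest price in the auction, and define $t$, $\cE$ and
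$J$ as before. Inequality (\ref{eq:harm}) is unchanged. So is (\ref{eq:tail}),
on applying its proof to the highest price of each list. It is enough to show
that $\alpha=\E[R\one_{\cE}]$ is $O(\ell^2)(t+v)$.

Let $C$ be the set of $i\in S_\pi$ whose past winning bid $y_i$ is acceptable at
step $i$. As in (\ref{eq:inv}), $F\subseteq C$. Put
$\gamma=\E[\pi|C|\one_{\cE}]$. We bound $\gamma$ from below using the coins, and
from above using the past auction. In both steps $U$ ranges over the sets of new
bids with at most one bid for each bidder, so that
$\sum_U(NB)^{-|U|}\le(1+1/N)^N\le e$.

First fix $Y$ and $Z$. Give every bidder a coin that shows heads with probability
$\lambda$, so that $F$ consists of the members of $S_\pi$ with heads. For a fixed
$U$, let $A_i(G)$ be $\{\text{heads}\}$ if $i\in S_\pi$ and $y_i$ is feasible
together with the bids of $U$ before $i$ and $\{y_l:l\in G\cap S_\pi\}$. Let it
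be empty otherwise. Apply Lemma~\ref{le:count} to the coins with $\theta=e$, and
sum over $U$ with weights $(NB)^{-|U|}$. For $U=T$, the set $F$ is a chain and
$\Lambda(F)=\lambda|C|$. Hence
\[
\E\bigl[\exp\bigl(|F|-e\lambda|C|-\ell|T|\bigr)\bigm|Y,Z\bigr]\le e .
\]
Apply Jensen's inequality, multiply by $\pi\one_{\cE}\le2v$, and take
expectations. Since $\E[\,|F|\mid Y,Z]=\lambda|S_\pi|$, this gives
\begin{equation}
\label{eq:x1}
\lambda\alpha\le e\lambda\gamma+\ell t+2v .
\end{equation}

Next fix $Z$, a power of two $\pi'\in[v/N,2v]$, a set $U$, and a set $G$ of
\emph{positions}. A position is a pair (bidder, number in $\{1,\ldots,B\}$), and
$G$ has at most one for each bidder. Let $H_i$ be the set of lists of bidder $i$
that contain a bid of price at least $\pi'$ feasible together with the bids of
$U$ before $i$ and the bids found at the positions of $G$ in
$Y_{i+1},\ldots,Y_N$. Positions beyond the end of a list are ignored. Then
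\[
\E\bigl[2^{\one[Y_i\in H_i]}e^{-D_i(H_i)}\bigm|Y_{i+1},\ldots,Y_N\bigr]\le1 ,
\]
so the product of these factors over all $i$ has expectation at most $1$. Let
$\Psi$ be the sum of these products over $\pi'$, $U$ and $G$, with weights
$(NB)^{-|U|-|G|}$. Then $\E\,\Psi\le e^2J$.

On $\cE$, consider the term in which $\pi'=\pi$, $U=T$, and $G$ holds the
positions of the reserved bids. There $H_i$ is the set of lists with a bid
acceptable at step $i$, so $Y_i\in H_i$ for all $i\in C$. With
$\Lambda=\sum_iD_i(H_i)$, we get
\[
|C|\ln2\le\Lambda+\ell\,(|T|+|F|)+\ln(1+\Psi).
\]
Bidder $i$ wins exactly when $Z_i\in H_i$. As in (\ref{eq:forward}), it follows
that $\Lambda$ and $|T|$ have the same expectation given $Y$ and $F$. Multiplying
by $\pi\one_{\cE}$ and taking expectations,
\begin{equation}
\label{eq:x2}
\gamma\ln2\le(1+\ell)\,t+\ell\lambda\alpha+2v\ln(1+e^2J).
\end{equation}

Divide (\ref{eq:x1}) by $\lambda$ and substitute (\ref{eq:x2}). Since
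$e/\ln2<4$ and $\ell\lambda=1/8$,
\[
\alpha\le\frac{\alpha}{2}+(8\ell^2+4\ell+4)\,t
+\bigl(16\ell+8\ln(1+e^2J)\bigr)v .
\]
As $\alpha\le2vN$ is finite, the claim follows.
\end{proof}

\section{Practical considerations}
\label{sec:pract}

\emph{The past auction need not be solved exactly.} The upper bounds compare the
new allocation with whatever the solver found. The solver may be a heuristic, or
a branch-and-bound search stopped before it has proved optimality. This is
relevant because, in the experiments of~\cite{GL}, that proof took most of the
time.

\emph{One past auction serves for all later ones.} Theorem~\ref{th:upper}
averages over the past auction. So for all distributions there exist one
threshold and one list of at most $r$ reservations that attain its ratio against
$\E\,\OPT$. For unit prices, almost every past auction will do. By Markov's
inequality, $\psi_1(Y)\le eN$ with probability at least $1-1/N$. For such a $Y$,
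(\ref{eq:pass}) with $\theta=\rho$ shows that \emph{every} allocation $S$ of $Y$
satisfies
\[
\E\bigl[\,|T|\bigm|Y\bigr]\ge(1-o(1))\,|S|/\rho-1 .
\]

\emph{The population may drift.} Suppose the past bids come from distributions
$D'_i$ with $D'_i(a)\le\kappa D_i(a)$ for every bid $a$ of positive price. Apply
Lemma~\ref{le:count} with $D'_i$. Then (\ref{eq:forward}) becomes
$\E[\Lambda^T(F)\mid Y]\le\kappa\,\E[\,|T|\mid Y]$, and the bound on prices above
$2v$ is multiplied by $\kappa$. So (\ref{eq:final}) holds with $\kappa\theta$ in
place of $\theta$ in the numerator and $1+2\kappa$ in place of $3$. For
$\kappa\le\sqrt{\ln N}$, take $\theta=\sqrt{\ln N}$. The bounds of
Theorem~\ref{th:upper} on the loss grow by a factor of at most $4+o(1)$.

\emph{The pass can be made truthful.} In a MUCA, suppose that a bidder values a
bundle at the highest price among her true bids that it covers. Toss a fair
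coin. On heads, run the pass and charge each winner $\pi$. On tails, sell the
whole supply by a second-price auction. In the pass, neither $\pi$ nor the units
available to bidder $i$ depend on her new bids, and bidding truthfully gets her
the best available outcome. So for either result of the coin, truthful bidding
in the new auction is a dominant strategy. The expected welfare is at least
$(t+v)/2$, and the bounds of Theorems~\ref{th:upper} and~\ref{th:xor} at most
double. This says nothing about incentives in the past auction.

We report no experiments. The guarantees hold for all independent
distributions, and on a particular one another heuristic may do better. Since
the pass is cheap, it can be run alongside the others to supply a first
solution for the search.

\section{Conclusions and further work}
\label{sec:conc}

With independent bids, a polylogarithmic fraction of the expected value of any
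past allocation can be carried to a new auction in one pass. For single bids we
determined the best fraction that feasibility tests allow, and showed that
static criteria cannot attain it. Three questions remain:
\begin{itemize}
\item Can a polynomial-time algorithm with a solved auction achieve constant
loss on explicitly given MUCAs? Theorem~\ref{th:lower} does not apply to
algorithms that inspect the quantities.
\item Is the additional logarithm in Theorem~\ref{th:xor} necessary?
\item How much correlation between bidders can be tolerated?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ACCLMS}
N.~Ailon, B.~Chazelle, K.~L. Clarkson, D.~Liu, W.~Mulzer, and C.~Seshadhri.
Self-improving algorithms.
\emph{SIAM Journal on Computing}, 40(2):350--375, 2011.

\bibitem{AEPV}
A.~Antoniadis, M.~Eli\'a\v{s}, A.~Polak, and M.~Venzin.
Approximation algorithms for combinatorial optimization with predictions.
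arXiv:2411.16600, 2024.

\bibitem{BIK}
M.~Babaioff, N.~Immorlica, and R.~Kleinberg.
Matroids, secretary problems, and online mechanisms.
In \emph{Proc.\ SODA}, 2007.

\bibitem{CD}
S.~Chawla and T.~Dang.
A constant-factor single-sample prophet inequality for subadditive valuations.
arXiv:2611.31685, 2026.

\bibitem{DR}
D.~Dubhashi and D.~Ranjan.
Balls and bins: a study in negative dependence.
\emph{Random Structures and Algorithms}, 13(2):99--124, 1998.

\bibitem{GL}
R.~Gonen and D.~Lehmann.
Optimal solutions for multi-unit combinatorial auctions: branch and bound
heuristics.
In \emph{Proc.\ ACM EC}, 2000. arXiv:cs/0202032.

\bibitem{GR}
R.~Gupta and T.~Roughgarden.
A PAC approach to application-specific algorithm selection.
\emph{SIAM Journal on Computing}, 46(3):992--1017, 2017.

\bibitem{Has}
J.~H{\aa}stad.
Clique is hard to approximate within $n^{1-\epsilon}$.
\emph{Acta Mathematica}, 182:105--142, 1999.

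\bibitem{LOS}
D.~Lehmann, L.~I. O'Callaghan, and Y.~Shoham.
Truth revelation in approximately efficient combinatorial auctions.
\emph{Journal of the ACM}, 49(5):577--602, 2002.

\bibitem{Rub}
A.~Rubinstein.
Beyond matroids: secretary problem and prophet inequality with general
constraints.
In \emph{Proc.\ STOC}, 2016. arXiv:1604.00357.

\bibitem{RS}
A.~Rubinstein and S.~Singla.
Secretary, prophet, and stochastic probing via big-decisions-first.
arXiv:2604.00437, 2026.

\bibitem{San}
T.~Sandholm.
Algorithm for optimal winner determination in combinatorial auctions.
\emph{Artificial Intelligence}, 135:1--54, 2002.

\bibitem{SB}
V.~Srinivas and A.~Blum.
Competitive strategies to use ``warm start'' algorithms with predictions.
arXiv:2405.03661, 2024.

\bibitem{Zhang}
H.~Zhang.
Tight bounds for downward-closed prophet and secretary problems.
arXiv:2611.16880, 2026.

\bibitem{Zuc}
D.~Zuckerman.
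Linear degree extractors and the inapproximability of max clique and chromatic
number.
\emph{Theory of Computing}, 3:103--128, 2007.

\end{thebibliography}
\end{document}
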